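\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,bm,cite}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Limits of Dynamic Programming for a Team of Two Agents\\ with Nested Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a team of two agents with nested information, the final time step can be solved without searching over prescriptions. In this paper, we show that this search is unavoidable, in the worst case, one step earlier. We fix the dynamics, costs, and horizon, and take only the conditionally independent sensors as the input. For a single plant with two states, two time steps, and binary actions, we prove that computing the optimal cost is NP-hard. Enumerating the prescriptions achieves the best exponential base for this plant, both under the strong exponential time hypothesis and, unconditionally, among $(\min,+)$ programs. Yet the problem is polynomial if the agents share everything or nothing. More generally, unless $\mathrm{P}=\mathrm{NP}$, a pattern of sharing observations and actions is polynomial for every fixed plant exactly when the sets of decisions that can use any two observations are nested or disjoint.
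\end{abstract}

\section{Introduction}

The members of a team pursue one objective using different data \cite{radner}, and the effort needed to find their best strategies depends on who knows what. A general tool for this task is the common information approach \cite{common}. It yields a dynamic program (DP) whose decisions are \textit{prescriptions}, i.e., functions from private information to actions. The number of prescriptions is exponential in the number of realizations of the private information, so it is valuable to know when they can be avoided.

Dave and Malikopoulos \cite{source} studied the \textit{nested information structure}, in which agent $1$ receives all the data of agent $2$ and sends nothing back. At the final time $T$, their DP replaces the prescription with two sub-steps, each a minimization over one action. They retain prescriptions before time $T$, and suggest that special dynamics might allow such a division at every step. A time invariant information state was later derived in \cite{accessible}. Nested information is also known to simplify the optimization of one stage against a fixed linear continuation value \cite{xie,peralez}, and it appears among the conditions for tractable prescription optimization in \cite{liuzhang}.

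Hardness results are available for static teams and decentralized detection \cite{athans}, decentralized Markov decision processes \cite{bernstein}, and joint communication and control \cite{ltc}. These reductions encode an instance either in the plant or in a dependence among the observations given the state. The model of \cite{source} excludes the latter, and conditional independence is the classical condition under which decentralized detection reduces to a search over thresholds \cite{tenney,athans}. Thus, these results leave open whether a small, fixed plant with nested information can be solved efficiently.

Our main contribution is a negative answer for a plant with two states, two time steps, and binary actions. We show that its sensors alone can encode any two-agent static team with binary actions (Theorem \ref{thm_embed}). Consequently, it is NP-hard, and the $2^m$ prescriptions that the DP of \cite{source} examines for $m$ private observations give the optimal exponential base, in two precise senses (Theorems \ref{thm_hard} and \ref{thm_minplus}). We then classify all patterns of sharing observations and actions, for any fixed number of agents and horizon (Theorem \ref{thm_class}). The classification shows that, unless $\mathrm{P}=\mathrm{NP}$, one-way sharing is harder than both full sharing and no sharing. To our knowledge, neither the example nor the classification has appeared before. The condition that separates the polynomial and NP-hard cases is the one that defines hierarchical queries in the dichotomy of Dalvi and Suciu \cite{dalvi}, which concerns a counting problem in databases.

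We set up the problem in Section II. Section III contains the binary plant and its lower bounds, and Section IV contains the classification. We close in Section V with the scope of these results.

\section{Problem Formulation}

We use the model of \cite{source}, written for $K$ agents. For $t=0,\dots,T$, let $X_t$ be the state, and let $U_t^k$ and $Y_t^k$ be the action and observation of agent $k$. All take values in finite sets, and
\begin{align}
X_{t+1}&=f_t(X_t,U_t^{1:K},W_t),\\
Y_t^k&=h_t^k(X_t,V_t^k),
\end{align}
where $X_0$, the disturbances $W_t$, and the noises $V_t^k$ are mutually independent. Agent $k$ acts as $U_t^k=g_t^k(M_t^k)$, using a memory
\begin{equation}
M_t^k\subseteq\{Y_{0:t}^{1:K},U_{0:t-1}^{1:K}\}.
\end{equation}
The numbers $K,T$ and the choice of these subsets form the \textit{information structure}. In the nested structure, $K=2$ and
\begin{equation}
M_t^2=\{Y_{0:t}^2,U_{0:t-1}^2\},\quad M_t^1=\{Y_{0:t}^{1:2},U_{0:t-1}^{1:2}\}. \label{eq_nested}
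\end{equation}
A strategy profile $\boldsymbol{g}$ has the cost $\mathcal{J}(\boldsymbol{g})=\mathbb{E}^{\boldsymbol{g}}\big[\sum_{t=0}^T c_t(X_t,U_t^{1:K})\big]$, where $c_t\geq0$. We divide the data of a team into two parts.

\begin{definition}
The \textit{plant} consists of the state and action sets, the distribution of $X_0$, the transition probabilities, and the costs. The \textit{sensors} consist of the observation sets $\mathcal{Y}_t^k$ and the tables $Q_t^k(y|x):=\mathbb{P}(Y_t^k=y\,|\,X_t=x)$. All these numbers are rational.
\end{definition}

\begin{problem}\label{problem_1}
Fix an information structure and a plant. Given the sensors, written with $L$ bits, compute $\mathcal{J}^*:=\min_{\boldsymbol{g}}\mathcal{J}(\boldsymbol{g})$.
\end{problem}

\begin{remark}
Since $K$ and $T$ are fixed, any strategy profile can be tabulated and evaluated in time polynomial in $L$. Thus, our bounds on running time also apply to finding an optimal profile.
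\end{remark}

Some results use two standard hypotheses \cite{ip,ipz} about satisfiability with $m$ variables. The exponential time hypothesis (ETH) states that, for some $\epsilon>0$, 3-SAT cannot be solved in time $O(2^{\epsilon m})$. Its strong version (SETH) states that, for every $\epsilon\in(0,1)$, there is a $k$ such that $k$-SAT cannot be solved in time $O((2-\epsilon)^m)$. We write $[m]:=\{1,\dots,m\}$ and denote the indicator function by $\mathbb{I}(\cdot)$.

\section{Analysis}

\subsection{The Binary Plant}

In this subsection, we define the plant and write out its DP. Throughout Section III, the information structure is \eqref{eq_nested} with $T=1$.

\begin{definition}
In the \textit{binary plant}, all states and actions take values in $\{0,1\}$, $\mathbb{P}(X_0=1)=4/5$, $c_0=0$, and
\begin{align}
X_1&=X_0\oplus U_0^1,\\
c_1(x,u^1,u^2)&=\mathbb{I}(u^1\neq x)\big(1+\mathbb{I}(u^2\neq x)\big),
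\end{align}
where $\oplus$ is addition modulo $2$.
\end{definition}

Thus, agent $1$ may flip the state, and then both agents guess it. An error by agent $1$ costs one unit, or two if agent $2$ also errs.

Given $m,n\geq1$, let $Y_0^2$ be constant, $\mathcal{Y}_0^1=[m]$, $\mathcal{Y}_1^2=[n]$, and
\begin{align}
Q_0^1(i|x)&=\frac{1+x\theta_i}{m}, & \theta_i&:=\frac{2i-m-1}{4m}, \label{eq_sensor_1}\\
Q_1^2(j|x)&=\frac{1+x\tau_j}{n}, & \tau_j&:=\frac{2j-n-1}{16mn}. \label{eq_sensor_2}
\end{align}
These are valid sensors because $\sum_i\theta_i=\sum_j\tau_j=0$, $|\theta_i|<1/4$, and $|\tau_j|<1/(16m)$. The remaining sensor $Q:=Q_1^1$ will carry the instance.

The action $U_0^2$ is a constant with no effect. Hence, apart from the final law of agent $1$, a strategy profile is a pair of maps $\alpha:[m]\to\{0,1\}$ and $\beta:[n]\to\{0,1\}$, with $U_0^1=\alpha(Y_0^1)$ and $U_1^2=\beta(Y_1^2)$. For each tuple $(i,j,a,b)\in[m]\times[n]\times\{0,1\}^2$ and $x\in\{0,1\}$, let
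\begin{multline}
w_x:=\mathbb{P}(X_0=x\oplus a)\,Q_0^1(i|x\oplus a)\\
\cdot Q_1^2(j|x)\big(1+\mathbb{I}(b\neq x)\big). \label{eq_w}
\end{multline}
Suppose that $\alpha(i)=a$ and $\beta(j)=b$. If agent $1$ guesses $1-x$ after observing $(i,j,y)$, this realization contributes $w_xQ(y|x)$ to the expected cost. With her best guesses, the pair $(i,j)$ therefore contributes
\begin{align}
R(i,j,a,b)&:=w_0\,\varphi_Q(w_1/w_0), \label{eq_R}\\
\text{where}\quad\varphi_Q(r)&:=\sum_y\min\{Q(y|0),\,rQ(y|1)\}.
\end{align}
It follows that
\begin{align}
\mathcal{J}^*&=\min_{\alpha,\beta}\sum_{i,j}R(i,j,\alpha(i),\beta(j)) \label{eq_value}\\
&=\min_{\alpha}\sum_j\min_b\sum_iR(i,j,\alpha(i),b). \label{eq_dp}
\end{align}

Equation \eqref{eq_dp} is the DP of \cite{source} with unnormalized beliefs. The table $R$ is the probability-weighted output of its first sub-step, and the minimum over $b$ is its second sub-step. Distinct observations $i$ give distinct beliefs about $X_0$, so the $2^m$ maps $\alpha$ are its prescriptions. For arbitrary sensors with $|\mathcal{Y}_0^1|=m$, the same computation for each realization of $Y_0^2$ solves Problem \ref{problem_1} in time $2^mL^{O(1)}$.

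\subsection{A Programmable Sensor for Agent $1$}

In this subsection, we choose $Q$ to make $R$ encode an arbitrary table. From \eqref{eq_w},
\begin{align}
w_0w_1&=\frac{8(1+\theta_i)(1+\tau_j)}{25m^2n^2}, \label{eq_product}\\
w_1/w_0&=\big(4(1+\theta_i)\big)^{1-2a}(1+\tau_j)\,2^{1-2b}. \label{eq_ratio}
\end{align}
The product does not depend on $(a,b)$. Hence, if $\varphi_Q(r)$ were proportional to $\sqrt r$, all pairs $(\alpha,\beta)$ would tie. We will break this tie by perturbing $\varphi_Q$ separately at each ratio. First, we show that the ratios are well separated.

\begin{lemma}\label{lem_sep}
The $4mn$ ratios in \eqref{eq_ratio} lie in $[1/16,16]$, and their logarithms differ pairwise by at least $\Delta:=1/(9mn)$.
\end{lemma}

\begin{proof}
We have $|\ln(1+\theta_i)|\leq\ln(4/3)$ and $|\ln(1+\tau_j)|\leq1/(15m)$. Thus, each logarithm is within $0.36$ of one of the four points $\pm\ln2,\pm\ln8$, which correspond to the four pairs $(a,b)$. This proves the range, and the separation when $(a,b)$ differs. For equal $(a,b)$ and different $i$, the logarithms differ by at least $\frac45\cdot\frac1{2m}-\frac2{15m}=\frac4{15m}\geq\Delta$. If only $j$ differs, they differ by at least $\frac{16}{17}\cdot\frac1{8mn}\geq\Delta$.
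\end{proof}

The next lemma uses the classical correspondence between experiments on a binary state and concave functions \cite{blackwell}.

\begin{lemma}\label{lem_interp}
Let $r_1,\dots,r_N\in[1/16,16]$ be rationals whose logarithms differ pairwise by at least $\Delta\in(0,1]$. Let $\varphi_1,\dots,\varphi_N$ be rationals with
\begin{equation}
\frac{\sqrt{r_l}}5\leq\varphi_l\leq\Big(1+\frac{\Delta^2}8\Big)\frac{\sqrt{r_l}}5. \label{eq_window}
\end{equation}
Then, we can construct in polynomial time a sensor $Q$ with at most $N+1$ observations such that $\varphi_Q(r_l)=\varphi_l$ for all $l$.
\end{lemma}

\begin{proof}
For $r\geq0$, let $\ell_k(r):=\frac{\varphi_k}2(1+r/r_k)$ and
\[
\varphi(r):=\min\{r,1,\ell_1(r),\dots,\ell_N(r)\}.
\]
We have $\ell_l(r_l)=\varphi_l$ and, for $k\neq l$,
\[
\ell_k(r_l)\geq\frac{\sqrt{r_l}}5\cosh\Big(\frac12\ln\frac{r_l}{r_k}\Big)\geq\frac{\sqrt{r_l}}5\Big(1+\frac{\Delta^2}8\Big)\geq\varphi_l.
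\]
Also, $\varphi_l\leq\sqrt{r_l}/4\leq\min\{r_l,1\}$. Hence, $\varphi(r_l)=\varphi_l$.

List the affine pieces of $\varphi$ from left to right as $p_y+q_yr$, for $y=0,\dots,S$, where $S\leq N+1$. Every $\ell_k$ has a positive intercept and slope, so $(p_0,q_0)=(0,1)$ and $(p_S,q_S)=(1,0)$. By concavity, the slopes decrease and the intercepts increase. Therefore,
\[
Q(y|0):=p_y-p_{y-1},\quad Q(y|1):=q_{y-1}-q_y,\quad y\in[S],
\]
defines a sensor. Pieces $y-1$ and $y$ meet at $r=Q(y|0)/Q(y|1)$. Thus, for $r$ on piece $y$,
\[
\varphi_Q(r)=\sum_{y'\leq y}Q(y'|0)+r\sum_{y'>y}Q(y'|1)=p_y+q_yr,
\]
and so $\varphi_Q=\varphi$.
\end{proof}

\begin{theorem}\label{thm_embed}
Consider the binary plant with constant $Y_0^2$ and the sensors \eqref{eq_sensor_1}--\eqref{eq_sensor_2}, and let $\eta:=(30mn)^{-3}$. There are rationals $\mu_{ij}$ such that, for every rational table $G:[m]\times[n]\times\{0,1\}^2\to[0,1]$, some sensor $Q$ with at most $4mn+1$ observations yields
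\begin{equation}
R(i,j,a,b)=\mu_{ij}+\eta\,G(i,j,a,b) \label{eq_embed}
\end{equation}
for all $(i,j,a,b)$. Both $\mu$ and $Q$ are computable in polynomial time.
\end{theorem}

\begin{proof}
By \eqref{eq_product}, $\rho_{ij}:=\sqrt{w_0w_1}/5$ is independent of $(a,b)$ and is at least $2/(25mn)$. Hence,
\[
\rho_{ij}\Delta^2/8\geq(mn)^{-3}/8100\geq2\eta.
\]
Let $\mu_{ij}:=\eta\lceil\rho_{ij}/\eta\rceil$, which can be computed using an integer square root. The right side of \eqref{eq_embed} then lies between $\rho_{ij}$ and $(1+\Delta^2/8)\rho_{ij}$. Since $\rho_{ij}/w_0=\sqrt{w_1/w_0}/5$, the target values $(\mu_{ij}+\eta G(i,j,a,b))/w_0$ satisfy \eqref{eq_window} at the ratios $w_1/w_0$. Lemmas \ref{lem_sep} and \ref{lem_interp} give a sensor that attains them, and \eqref{eq_embed} follows from \eqref{eq_R}.
\end{proof}

\subsection{The Lower Bounds}

In this subsection, we show that the factor $2^m$ in the DP is essentially optimal. We begin with arbitrary algorithms.

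\begin{theorem}\label{thm_hard}
Consider Problem \ref{problem_1} for the binary plant with nested information, and let $m=|\mathcal{Y}_0^1|$ and $n=|\mathcal{Y}_1^2|$.

1) It is NP-hard to compute $\mathcal{J}^*$, even to within an additive error of $(30mn)^{-3}/3$.

2) Under SETH, no algorithm achieves this accuracy in time $(2-\epsilon)^mL^{O(1)}$ for any $\epsilon\in(0,1)$.
\end{theorem}

\begin{proof}
Take a formula in conjunctive normal form with $m$ variables and $n$ occurrences of literals, in which no clause repeats a variable. To occurrence $j$, attach the condition that its literal is true and all earlier literals in its clause are false. An assignment $\alpha$ meets exactly one condition in each clause that it satisfies, and none in the other clauses.

Let $G(i,j,a,1):=1$ if condition $j$ requires variable $i$ to equal $1-a$, and let it be $0$ otherwise. Let $G(i,j,a,0):=\mathbb{I}(i=1)$. Then, $\sum_iG(i,j,\alpha(i),b)$ equals $1$ for $b=0$. For $b=1$, it counts the requirements of condition $j$ that $\alpha$ violates. Its minimum over $b$ is therefore $0$ if $\alpha$ meets condition $j$, and $1$ otherwise. By \eqref{eq_dp} and \eqref{eq_embed},
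\[
\mathcal{J}^*=\sum_{i,j}\mu_{ij}+\eta\,(n-\mathrm{OPT}),
\]
where $\mathrm{OPT}$ is the largest number of simultaneously satisfiable clauses. An estimate of $\mathcal{J}^*$ to within $\eta/3$ determines $\mathrm{OPT}$. The reduction takes polynomial time and uses one realization of $Y_0^1$ per variable, which proves both claims.
\end{proof}

Next, we give a bound that needs no hypothesis, for algorithms of the same type as \eqref{eq_dp}.

\begin{definition}
A \textit{$(\min,+)$ program} is a fixed sequence of operations, each taking the minimum or the sum of two operands. An operand is an entry of $R$, a constant, or the result of an earlier operation.
\end{definition}

Equation \eqref{eq_dp} is such a program with $O(mn2^m)$ operations, and exchanging the roles of $\alpha$ and $\beta$ gives one with $O(mn2^n)$. The following proof adapts the counting method of Jerrum and Snir \cite{jerrum}; see also \cite{jukna}. The method applies here because Theorem \ref{thm_embed} realizes every rational table near a complete tie.

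\begin{theorem}\label{thm_minplus}
In the setting of Theorem \ref{thm_embed} with $m,n\geq2$, every $(\min,+)$ program that returns $\mathcal{J}^*$ for all sensors $Q$ has at least $2^{\min\{m,n\}}$ additions.
\end{theorem}

\begin{proof}
Let $R^0(i,j,a,b):=\mu_{ij}+\eta/2$. By Theorem \ref{thm_embed} and continuity, the program returns \eqref{eq_value} on every table $R^0+E$ with $\|E\|_\infty\leq\eta/2$. Replace each minimum whose operands differ at $R^0$ with its smaller operand, and delete the operations that no longer feed the output. For small $E$, the output is unchanged.

Assign to each remaining quantity $v$ a set $\mathcal{N}_v$ of nonnegative integer vectors. An entry of $R$ gets its unit vector and a constant gets the zero vector. A minimum gets the union of the sets of its operands, and an addition gets their Minkowski sum. By induction, the value of $v$ at $R^0+E$ is its value at $R^0$ plus $\min_{p\in\mathcal{N}_v}\langle p,E\rangle$.

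Let $\mathcal{C}$ be the set of the $2^{m+n}$ vectors
\[
\chi_{\alpha\beta}(i,j,a,b):=\mathbb{I}(a=\alpha(i),\,b=\beta(j)).
\]
By \eqref{eq_value}, the output set and $\mathcal{C}$ give the same minimum of $\langle p,E\rangle$ for all small $E$, and hence for all $E$. Thus, they have the same convex hull. The only integer points of this hull are the $0/1$ vectors in $\mathcal{C}$, and each of them is a vertex. So the output set equals $\mathcal{C}$.

Following a path from $v$ to the output gives a nonnegative integer vector $q_v$ with $q_v+\mathcal{N}_v\subseteq\mathcal{C}$. Call the pairs $(i,j)$ \textit{cells}, and call the rows and columns of $[m]\times[n]$ \textit{lines}. Each vector in $\mathcal{C}$ has exactly one nonzero entry per cell. Therefore, all vectors in $\mathcal{N}_v$ occupy the same set of cells $S_v$, namely those not occupied by $q_v$. Moreover, if a line meets both $S_v$ and its complement, then $q_v$ specifies the action of that line, and every vector in $\mathcal{N}_v$ uses this action.

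For each $(\alpha,\beta)$, walk backward from the output, keeping a quantity $v$ and a vector $p\in\mathcal{N}_v$ such that $p\leq\chi_{\alpha\beta}$ and $S_v$ contains a line. At a minimum, move to an operand whose set contains $p$. At an addition, split $p$ between the operands $v'$ and $v''$, and move to one whose cells contain a line. Since an input occupies at most one cell, the walk must stop at an addition where neither $S_{v'}$ nor $S_{v''}$ contains a line.

If $S_v$ contains a row, then every column meets one of $S_{v'},S_{v''}$ without being contained in it. Thus, this addition determines $\beta$. Otherwise, $S_v$ contains a column, and the addition likewise determines $\alpha$. At most $2^{\max\{m,n\}}$ of the $2^{m+n}$ walks can therefore stop at any one addition.
\end{proof}

\begin{remark}
The same lower bounds hold for any horizon $T\geq1$, with $m=|\mathcal{Y}_{T-1}^1|$ and $n=|\mathcal{Y}_T^2|$. It suffices to hold the state fixed, with zero costs and constant observations, before time $T-1$.
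\end{remark}

\section{The Tractable Information Structures}

In this section, we identify the feature of nested information that causes the hardness. We call each pair $e=(k,t)$ a \textit{decision}, with memory $M_e:=M_t^k$. We index the observations by $s$, and write $t(s)$ and $Q_s$ for the time and sensor of $Y_s$.

\begin{definition}
The \textit{audience} of an observation $s$ is $A(s):=\{e:Y_s\in M_e\}$. An information structure is \textit{ordered} if any two audiences are comparable by inclusion. It is \textit{crossing} if some two audiences intersect and are not comparable. Otherwise, it is \textit{branching}.
\end{definition}

We discard observations with empty audiences. Note that the definition ignores which actions are shared.

\subsection{The Algorithms}

In this subsection, we solve Problem \ref{problem_1} for ordered and branching structures. We first absorb the shared actions using a static reduction in the spirit of \cite{witsenhausen}. A \textit{plan} for decision $e$ is a map from the realizations of the actions in $M_e$ to its own action. The number of plans does not depend on the sensors. A control law is the same as a map from the observations in $M_e$ to plans, so a profile $\boldsymbol{g}$ assigns a tuple of plans $p^{\boldsymbol{g}}(y)$ to each tuple of observations $y$.

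A tuple of plans $p$ determines all joint actions $u_0,\dots,u_T$ recursively. For a trajectory $x=x_{0:T}$, let
\[
C(x,p):=\mathbb{P}(x_0)\prod_{t<T}\mathbb{P}(x_{t+1}|x_t,u_t)\cdot\sum_{t=0}^Tc_t(x_t,u_t).
\]
This function does not depend on the sensors. By the chain rule,
\begin{equation}
\mathcal{J}(\boldsymbol{g})=\sum_{x,y}C\big(x,p^{\boldsymbol{g}}(y)\big)\prod_sQ_s(y_s|x_{t(s)}). \label{eq_static}
\end{equation}

\begin{lemma}\label{lem_ordered}
For an ordered structure and any plant, Problem \ref{problem_1} can be solved in time $O(L^{K(T+1)+2})$.
\end{lemma}

\begin{proof}
Number the observations $1,\dots,r$ by decreasing audience, where $r\leq K(T+1)$. Each decision sees an initial segment of this list. Let $p^{(i)}$ collect the plans of the decisions that see exactly $i$ observations. Then, \eqref{eq_static} gives
\begin{multline*}
\mathcal{J}^*=\min_{p^{(0)}}\sum_{y_1}\min_{p^{(1)}}\cdots\sum_{y_r}\min_{p^{(r)}}\\
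\sum_xC(x,p)\prod_sQ_s(y_s|x_{t(s)}).
\end{multline*}
Each minimum has a constant number of terms. After clearing denominators, the formula takes $O(L^r)$ operations on integers with $O(L)$ bits.
\end{proof}

The next algorithm propagates the sets of achievable conditional distributions of plans. For a single sensor, these sets were studied in \cite{quantizers}.

\begin{lemma}\label{lem_branching}
For a branching structure and any plant, Problem \ref{problem_1} can be solved in polynomial time.
\end{lemma}

\begin{proof}
Add a constant observation, the root, whose audience contains all decisions. List the observations by decreasing size of audience, with the root first. Let the parent of $s$ be the last earlier observation whose audience contains $A(s)$. Since no audiences cross, the children $s_1,\dots,s_q$ of any $s$ have disjoint audiences. Let $B(s):=A(s)\setminus\bigcup_iA(s_i)$.

A \textit{partial strategy at $s$} gives each $e\in A(s)$ a plan as a function of those observations in $M_e$ that lie in the subtree of $s$. Its \textit{signature} $F(x,p)$ is the probability that it produces the plans $p$ when each $Y_{s'}$ is drawn independently from $Q_{s'}(\cdot|x_{t(s')})$. Let $\mathcal{F}_s$ be the convex hull of all signatures at $s$. This polytope lies in a space whose dimension does not depend on the sensors. By \eqref{eq_static}, $\mathcal{J}^*$ is the minimum of $\langle C,F\rangle$ over the vertices of the root's polytope.

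A partial strategy at $s$ is a free choice, for each realization of $Y_s$, of plans $\bar p$ for $B(s)$ and a partial strategy at each child. Different children involve disjoint sets of decisions and observations. Hence, $\mathcal{F}_s$ is the Minkowski sum
\begin{equation}
\mathcal{F}_s=\sum_{y\in\mathcal{Y}_s}D_y\mathcal{H}_s, \label{eq_minkowski}
\end{equation}
where $D_y$ multiplies the coordinate $(x,p)$ by $Q_s(y|x_{t(s)})$, and $\mathcal{H}_s$ is the convex hull of the vectors
\[
(x,p)\mapsto\mathbb{I}(p_{B(s)}=\bar p)\prod_{i=1}^qF_i(x,p_{A(s_i)}),\quad F_i\in\mathcal{F}_{s_i}.
\]
By multilinearity, it suffices to let each $F_i$ be a vertex.

We now use a standard bound on Minkowski sums \cite{gritzmann}. Consider $M$ polytopes in a fixed dimension $d$, each with at most $N$ vertices. The hyperplanes orthogonal to differences of two vertices of the same polytope cut $\mathbb{R}^d$ into $O((MN^2)^d)$ open regions. Within a region, all linear functionals select the same vertex of each polytope. Every vertex of the sum is selected in some region, so the sum has $O((MN^2)^d)$ vertices, as does each partial sum.

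Thus, given the vertices at the children, we can compute those of \eqref{eq_minkowski} in polynomial time, by adding one summand at a time and removing non-vertices by linear programming. The product of all input denominators is a common denominator for all these points, so their coordinates have $O(L)$ bits. The tree has a fixed size, which completes the proof.
\end{proof}

\subsection{The Converses}

In this subsection, we show that neither algorithm extends to the next class. Both proofs use the following construction.

Let $\Theta=(d,\sigma,\sigma')$ be uniform on $\mathcal{D}\times\{-1,1\}^2$, for a fixed finite set $\mathcal{D}$, and let $X_t=(\Theta,U_{0:t-1}^{1:K})$. The only cost is incurred at time $T$. It is a constant minus a \textit{reward} that depends on $\Theta$ and the actions. Decisions that we do not name have a single action. All observations are constant except for two, which we call $Y$ and $Z$. Take families $(\phi_y)_{y\in\mathcal{Y}}$ and $(\psi_z)_{z\in\mathcal{Z}}$ in $[-1,1]^{\mathcal{D}}$, each summing to zero, and let
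\[
\mathbb{P}(y|\Theta)=\frac{1+\sigma\phi_y(d)}{|\mathcal{Y}|},\quad\mathbb{P}(z|\Theta)=\frac{1+\sigma'\psi_z(d)}{|\mathcal{Z}|}.
\]
Averaging over the signs shows that $(Y,Z)$ is uniform and that, for each $d_0\in\mathcal{D}$,
\begin{equation}
\mathbb{E}\big[\sigma\sigma'\,\mathbb{I}(d=d_0)\,\big|\,y,z\big]=\phi_y(d_0)\psi_z(d_0)/|\mathcal{D}|. \label{eq_corr}
\end{equation}
We also use the rational unit vectors $v_i:=(1-i^2,2i)/(1+i^2)$, for $i\geq1$. They lie in counterclockwise order in the upper half-plane, and
\begin{equation}
\langle v_i,v_j\rangle=1-\frac{2(i-j)^2}{(1+i^2)(1+j^2)}>0. \label{eq_circle}
\end{equation}

\begin{lemma}\label{lem_crossing}
For every crossing structure, there is a plant for which Problem \ref{problem_1} is NP-hard.
\end{lemma}

\begin{proof}
Let $Y$ and $Z$ have crossing audiences. Choose a decision $e$ that sees $Y$ but not $Z$, a decision $e'$ that sees $Z$ but not $Y$, and a decision $e''$ that sees both. By symmetry, assume that $e$ is not later than $e'$. Give them the binary actions $a$, $b$, and $c$, respectively. Let $\mathcal{D}=\{0,1\}^2\times[2]$, and let the reward be
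\[
c\,\Big(16\,\sigma\sigma'\,\mathbb{I}\big(d\in\{(a,b)\}\times[2]\big)-1\Big).
\]

We reduce from unweighted maximum cut \cite{gjs}. Take a graph on $[N]$ with $M\geq1$ edges, orient each edge as $(i_0,i_1)$, and let $\delta:=(1+N^2)^{-2}$. The realizations of $Y$ are the pairs $y=(\varepsilon,i)$ of a sign and a vertex. Those of $Z$ are the triples $z=(\varepsilon',(i_0,i_1),\bar a)$ of a sign, an edge, and a bit. Let
\[
\phi_y(a,b,\cdot):=\varepsilon v_i,\quad\psi_z(a,b,\cdot):=\tfrac{1+\delta}2\,\mathbb{I}(a=\bar a)\,\varepsilon'v_{i_b}.
\]
The actions are functions of $(y,z)$. Thus, by \eqref{eq_corr}, the conditional expected reward is
\[
c\,\big((1+\delta)\,\mathbb{I}(a=\bar a)\,\varepsilon\varepsilon'\langle v_i,v_{i_b}\rangle-1\big).
\]
By \eqref{eq_circle}, this equals $\delta$ if $c=1$, $a=\bar a$, and $y=(\varepsilon',i_b)$. It is at most $0$ otherwise.

Whichever actions are shared, any profile satisfies $a=g_e(y,c)$ and $b=g_{e'}(z,a,c)$, where some arguments may be unused. Let $\alpha(y):=g_e(y,1)$ and $\beta(z):=g_{e'}(z,\bar a,1)$. For each $z$, only $y=(\varepsilon',i_{\beta(z)})$ can earn $\delta$, and only if $\alpha(y)=\bar a$. For a given sign and edge, both values of $\bar a$ can earn $\delta$ only if $\alpha(\varepsilon',\cdot)$ cuts that edge. Hence, the expected reward is at most
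\[
2\delta\,(M+\mathrm{CUT})/(|\mathcal{Y}||\mathcal{Z}|),
\]
where $\mathrm{CUT}$ is the size of a maximum cut.

To attain this bound, let $e$ follow a maximum cut, and let $e'$ select an endpoint on side $\bar a$ whenever one exists. Decision $e''$ computes $a$ and $b$ from $(y,z)$, and takes $c=1$ exactly when $a=\bar a$ and $y=(\varepsilon',i_b)$. Thus, $\mathcal{J}^*$ determines $\mathrm{CUT}$.
\end{proof}

\begin{lemma}\label{lem_degree}
Assume ETH. For every branching structure and every $\kappa\geq1$, there is a plant for which Problem \ref{problem_1} cannot be solved in time $O(L^\kappa)$.
\end{lemma}

\begin{proof}
See Appendix A.
\end{proof}

\begin{theorem}\label{thm_class}
Fix any information structure as in Section II.

1) If it is ordered, Problem \ref{problem_1} is polynomial for every plant, with a degree that does not depend on the plant.

2) If it is branching, Problem \ref{problem_1} is polynomial for every plant. Under ETH, no single degree suffices for all plants.

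3) If it is crossing, Problem \ref{problem_1} is NP-hard for some plant.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem_ordered}--\ref{lem_degree}.
\end{proof}

\begin{remark}
Consider two agents with perfect recall. Full sharing is ordered. Sharing nothing, or sharing only actions, is branching. Two-way sharing with a delay between $1$ and $T$ is crossing, because of $Y_0^1$ and $Y_0^2$. The nested structure is ordered for $T=0$, where Lemma \ref{lem_ordered} recovers the two sub-steps of \cite{source}. It is crossing for every $T\geq1$, because
\begin{align*}
A(Y_{T-1}^1)&=\{(1,T-1),(1,T)\},\\
A(Y_T^2)&=\{(1,T),(2,T)\}.
\end{align*}
In particular, the binary plant becomes polynomial when the link from agent $2$ to agent $1$ is either removed or made two-way.
\end{remark}

\section{Discussion and Conclusions}

We showed that the simplification of \cite{source} cannot be carried from time $T$ to time $T-1$ in polynomial time unless $\mathrm{P}=\mathrm{NP}$, even for one binary plant. The obstacle is that the final decision of agent $1$ combines two observations that other decisions use separately. Signaling through the plant is not needed for hardness, since no action affects any observation in Lemma \ref{lem_crossing}.

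Our lower bounds use growing observation sets and an accuracy that shrinks with their size. They do not rule out efficient approximation to a fixed accuracy. They also concern particular plants, so special dynamics may still allow sub-steps at every time, as suggested in \cite{source}. Theorem \ref{thm_hard} shows that small state and action sets and deterministic transitions are not enough. A characterization of the plants that are tractable under nested information remains open.

\section*{Appendix A - Proof of Lemma \ref{lem_degree}}

A branching structure has two observations $Y$ and $Z$ with disjoint, nonempty audiences. In the construction of Section IV-B, choose one decision from each audience, with binary actions $a$ and $b$, and let the reward be $ab\,\sigma\sigma'$. Even if one decision sees the other's action, the event $\{a=b=1\}$ is a product set $S\times S'\subseteq\mathcal{Y}\times\mathcal{Z}$. Every product set can be achieved. By \eqref{eq_corr}, the optimal cost therefore determines
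\begin{equation}
\max_{S,S'}\Big\langle\sum_{y\in S}\phi_y,\sum_{z\in S'}\psi_z\Big\rangle. \label{eq_bilinear}
\end{equation}
This is a bilinear problem over zonotopes. Lower bounds in terms of the dimension are known for the closely related problem of norm maximization \cite{zono1,zono2}. We give a direct reduction for the form that we need.

The partition problem asks whether $\nu$ given positive integers have a signed sum equal to zero. The textbook reduction from 3-SAT produces a number of integers linear in the number of variables and clauses. By the sparsification lemma \cite{ipz}, ETH thus yields an $\epsilon_0>0$ such that partition cannot be solved in time $2^{\epsilon_0\nu}$ times a polynomial in its input length.

Fix an integer $k$ and let $\mathcal{D}=[2k+1]$, which fixes the plant. Split the integers into $k$ blocks of size $\lceil\nu/k\rceil$, padding with zeros. Let $\omega_{l,1},\dots,\omega_{l,N}$ list the signed sums of block $l$, where $N=2^{\lceil\nu/k\rceil}$. Let $H$ be the sum of all the integers, and let
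\[
\Lambda:=2\prod_{j=1}^N(1+j^2),\qquad\zeta:=\frac1{2\Lambda NH}.
\]
Let $\tilde v_{l,j}\in\mathbb{R}^{2k+1}$ have $v_j$ in its $l$-th pair of coordinates, $\zeta\omega_{l,j}$ in its last coordinate, and zeros elsewhere. Set $\tilde v_{l,0}:=-\tilde v_{l,N}$. The family $\phi$ consists of the vectors
\[
\pm\tfrac12(\tilde v_{l,j}-\tilde v_{l,j-1}),\quad l\in[k],\ j\in[N].
\]
The family $\psi$ is the same, with the last coordinate negated.

A subset sum of $\phi$ combines these half-differences with coefficients in $\{-1,0,1\}$. It has the form $(\xi_1,\dots,\xi_k,\zeta\Omega)$, where $\Lambda\xi_l\in\mathbb{Z}^2$ and $|\Omega|\leq NH$. The centrally symmetric polygon with vertices $\pm v_1,\dots,\pm v_N$ is the Minkowski sum of its $N$ consecutive edges from $-v_N$ to $v_N$, each centered at the origin. Hence, every $\xi_l$ lies in this polygon.

A vertex of a Minkowski sum has a unique decomposition. Thus, $\xi_l=\pm v_j$ occurs only for the coefficients $\pm(1,\dots,1,-1,\dots,-1)$ with $j$ leading ones. In that case, block $l$ contributes $\pm\omega_{l,j}$ to $\Omega$, by telescoping.

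Using primes for a subset sum of $\psi$, the objective in \eqref{eq_bilinear} is
\[
\sum_{l=1}^k\langle\xi_l,\xi_l'\rangle-\zeta^2\Omega\Omega'.
\]
The first term equals $k$ exactly when $\xi_l=\xi_l'$ is a vertex for every $l$. Then, $\Omega=\Omega'$ is a signed sum of the input, every signed sum can occur, and the objective is $k-\zeta^2\Omega^2$. Otherwise, the first term is at most $k-\Lambda^{-2}$, while $\zeta^2|\Omega\Omega'|\leq\Lambda^{-2}/4$. Therefore, \eqref{eq_bilinear} equals $k$ if a partition exists, and is smaller if none does.

The sensors can be written in time polynomial in $N$ and $\log H$, with a degree independent of $k$. An $O(L^\kappa)$ algorithm for this plant would thus solve partition in time $2^{c_0\kappa\nu/k}$ times a polynomial, for an absolute constant $c_0$. Choosing $k>c_0\kappa/\epsilon_0$ contradicts ETH. \hfill$\square$

\end{document}
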